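# Information bounds and efficient estimation of the spikes under the Gaussian Generalized Spiked Population model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the generalized spiked population model, Dey and Lee gave consistent estimators of the distant spikes and of the associated angles, score correlations and shrinkage factors. We determine how far these estimators can be improved when the data are Gaussian and the population eigenvectors are unknown. The main result is an information inequality that holds for every sample size $n$, dimension $p$ and positive spectrum. Let $\lambda$ be a simple eigenvalue whose relative distance from the others is bounded below, and let $\psi$ be the usual map from population to sample spikes. Then the sample eigenvalues retain at most a fraction $\max\{\psi'(\lambda),0\}+O(n^{-1/3})$ of the Fisher information about $\lambda$. This gives minimax lower bounds above, at and below the phase transition, even when all other eigenvalues are known. For such a spike of fixed rank with $\psi'(\lambda)\ge n^{-1/3+\varepsilon}$, the Dey–Lee estimator attains the bound with the exact constant, whatever the ratio $p/n$.

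## 1. Introduction

In genetic applications of principal component analysis (PCA), the features often outnumber the observations and are correlated with their neighbors. The generalized spiked population (GSP) model of Bai and Yao (2012) describes such data by a few spikes above an otherwise arbitrary spectrum. Under this model, Dey and Lee (2016) estimated four quantities: a distant spike, the angle between its sample and population eigenvectors, the correlation between its sample and population principal component (PC) scores, and the shrinkage of its predicted scores. They proved consistency when $p/n$ converges and asked what happens when $p/n\to\infty$. They also stated, without proof, that close spikes cannot be estimated consistently.

Much is known about particular estimators. Bai and Ding (2012) obtained a central limit theorem for spike estimates when $p$ and $n$ are proportional. Jing et al. (2025) and Seo (2026) studied spikes beyond that regime.

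Less is known about the best possible estimator. For fixed $p$, Sheena (2014) computed the leading term of the information lost by keeping only the sample eigenvalues. For finite-rank perturbations of a white model, the eigenvalue likelihood has a tractable integral form. It was analyzed below the phase transition by Onatski, Moreira and Hallin (2013) and Johnstone and Onatski (2020), and above it, for $F$-ratios, by Dharmawansa, Johnstone and Onatski (2014). This form is lost when the non-spikes are unequal. In that setting Dobriban (2017) found the best tests among linear spectral statistics. We know of no published efficiency bound for a generalized spike.

We prove such a bound without evaluating the likelihood. For a distant spike, the fraction of the information that survives is asymptotically $\psi'(\lambda)$. This is the quantity that Dey and Lee identified as the squared correlation between the sample and population PC scores. Their estimators use all of the surviving information, so knowing the non-spikes would give no first-order gain.

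Section 2 describes the model. Section 3 gives the information inequality and the minimax bounds. Section 4 shows that the bound for distant spikes is attained, and Section 5 discusses the limitations. All proofs are in Appendix A.

## 2. Generalized spiked population model

We assume the following throughout.

**(A)** The $n\times p$ data matrix is $X=Y\Lambda^{1/2}O^T$. The columns $y_1,\dots,y_p$ of $Y$ are independent $N(0,I_n)$ vectors, $O$ is an unknown orthogonal matrix, and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_p>0$.

**(B)** The eigenvalue of interest $\lambda_k$ has multiplicity one, and $p\ge2$.

Let $W=XX^T/n=n^{-1}\sum_j\lambda_jy_jy_j^T$. Its eigenvalues $d_1\ge d_2\ge\cdots$, padded with zeros when needed, are the sample eigenvalues. Define

$$
\psi_k(\alpha)=\alpha+\frac{\alpha}{n}\sum_{j\ne k}\frac{\lambda_j}{\alpha-\lambda_j},\qquad 
\delta=\psi_k'(\lambda_k)=1-\frac1n\sum_{j\neq k}\frac{\lambda_j^2}{(\lambda_k-\lambda_j)^2}.
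$$

The spike is *distant* if $\delta>0$ and *close* otherwise. We also put

$$
\kappa=\max\Big\{1,\ \max_{j\ne k}\frac{\lambda_k}{|\lambda_k-\lambda_j|}\Big\},\qquad N=\frac n{\kappa^2},\qquad \delta_*=\min\{1,\max(|\delta|,N^{-1/3})\}.
$$

In the setting of Dey and Lee, $p/n\to\gamma<\infty$ and the spectrum is bounded, with limiting distribution $H$. Finitely many spikes lie above the support of $H$, and the other eigenvalues approach that support. With the spikes held fixed, $\kappa$ is bounded, and near $\lambda_k$ the function $\psi_k$ converges to $\psi(\alpha)=\alpha+\gamma\alpha\int\lambda(\alpha-\lambda)^{-1}dH(\lambda)$.

**Result 1** (Bai and Yao, 2012; Dey and Lee, 2016). *In that setting, suppose $\psi'(\lambda_k)>0$. Then $d_k\to\psi(\lambda_k)$ in probability. The squared correlation of the $k$th PC scores, the squared cosine between the $k$th eigenvectors, and the shrinkage factor converge respectively to*
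$$\psi'(\lambda_k),\qquad \lambda_k\psi'(\lambda_k)/\psi(\lambda_k),\qquad \lambda_k/\psi(\lambda_k).$$

For an integer $m$ with $k\le m<p$, put

$$
\hat f(z)=z\Big\{1+\frac{p/n}{p-m}\sum_{i=m+1}^p\frac{d_i}{z-d_i}\Big\}^{-1}.
$$

The *$d$-estimator* of the spike is $\hat\lambda_k=\hat f(d_k)$. The $d$-estimators of the three quantities in Result 1 can be written as

$$
1/\hat f'(d_k),\qquad \hat f(d_k)/\{d_k\hat f'(d_k)\},\qquad \hat f(d_k)/d_k. \tag{2.1}
$$

## 3. Lower bounds for estimating the generalized spikes

### 3.1. Information in the sample eigenvalues

If $O$ were known, the score for $\lambda_k$ would be $\xi/(2\lambda_k)$, where $\xi=\|y_k\|^2-n$. The Fisher information would be $n/(2\lambda_k^2)$. The score based on $W$ is $E(\xi\mid W)/(2\lambda_k)$, which by orthogonal invariance depends only on the sample eigenvalues. These eigenvalues therefore retain the fraction

$$
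\mathcal I=\frac{E\{E(\xi\mid W)^2\}}{2n}\in[0,1]
$$

of the information. The following theorem is our main result.

**Theorem 1.** *There is an absolute constant $C$ such that, under (A) and (B),*

$$
\mathcal I\le\max(\delta,0)+\frac{C}{N\delta_*^2}.
$$

*In particular, $\mathcal I\le\max(\delta,0)+CN^{-1/3}$.*

For bounded $\kappa$, the information about $\log\lambda_k$ is thus at most $(1+o(1))n\delta/2$ when $n\delta^3\to\infty$. It is $O(n^{2/3})$ when $|\delta|=O(n^{-1/3})$, and $O(1+\delta^{-2})$ when $\delta<0$.

The proof replaces $\xi$ by a statistic with the same conditional expectation and a much smaller variance. That statistic is built from cycles in the unobserved vectors $y_j$. Cycles in the observed data were used by Kong and Valiant (2017) and Banerjee and Ma (2018). Sohn and Wein (2025) bounded a projection through an orthogonal expansion in latent variables, in their work on low-degree polynomials. Here an exact identity, Lemma 1, gives a bound that applies to all estimators.

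### 3.2. Minimax risk

Replace $\lambda_k$ by a variable $\alpha$, and keep the other eigenvalues fixed and known. For $0<h\le1/(4\kappa)$, define

$$
\mathcal R(h)=\inf_T\ \sup_{|\alpha/\lambda_k-1|\le h}\ \sup_O\ E\min\Big\{\Big(\frac{T-\alpha}{\lambda_k}\Big)^2,\ 4h^2\Big\}.
$$

The infimum is over all functions $T$ of the full data $X$. Since the loss is truncated, a lower bound cannot be caused by rare large errors. For $\delta>0$, write

$$\sigma=\{2/(n\delta)\}^{1/2}.$$

**Theorem 2.** *Assume (A) and (B).*

*(a) Along any sequence with $N\delta^3\to\infty$, and for every fixed $B>0$,*
$$\liminf\ \sigma^{-2}\,\mathcal R(B\sigma)\ge(1+\pi^2/B^2)^{-1}.$$

*(b) If $\delta\le N^{-1/3}$ and $h=\delta_*/(16\kappa)$, then $\mathcal R(h)\ge ch^2$ for an absolute constant $c>0$.*

Letting $B\to\infty$ in (a) gives the local asymptotic minimax bound $2\lambda_k^2/(n\delta)$ for a distant spike.

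For bounded $\kappa$, part (b) gives a relative error of order at least $n^{-1/3}$ when $|\delta|\le N^{-1/3}$, and at least $\min(|\delta|,1)$ below that window. In particular, if $\psi'(\lambda_k)<0$ in the setting of Dey and Lee, no estimator is uniformly consistent near $\lambda_k$. This is a precise form of their statement about close spikes.

## 4. Efficiency of the $d$-estimators

In this section we add one assumption.

**(C)** $n\to\infty$, the integers $k\le m$ are fixed, and $\kappa$ is bounded. The dimension $p>m$ and the eigenvalues may otherwise depend on $n$ in any way.

The integer $m$ need not be the true number of spikes.

### 4.1. Population eigenvalues

**Theorem 3.** *Assume (A)–(C). Then $\mathcal I-\max(\delta,0)\to0$. If also $\delta\ge n^{-1/3+\varepsilon}$ for a fixed $\varepsilon>0$, then*

$$
Z_n:=\frac{\hat\lambda_k-\lambda_k}{\lambda_k\sigma}\xrightarrow{d}N(0,1).
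$$

The hypotheses are preserved, with a smaller $\varepsilon$, when $\lambda_k$ is multiplied by $1+O(\sigma)$. Such a change multiplies $\sigma$ by $1+o(1)$. Hence the maximum risk of $\hat\lambda_k$ in Theorem 2(a) is at most $(1+o(1))\sigma^2$ for every $B$.

The $d$-estimator is therefore locally asymptotically minimax, although it uses no knowledge of the other population eigenvalues. This includes the case $p/n\to\infty$. Estimating $H$ first, as in the $\lambda$-estimation procedure of Dey and Lee, cannot improve the constant.

### 4.2. Angles, correlations and shrinkage factors

**Theorem 4.** *Assume (A)–(C) and $\delta\ge n^{-1/3+\varepsilon}$ for a fixed $\varepsilon>0$. Let $\tau(\alpha)$ be one of $\psi_k'(\alpha)$, $\alpha\psi_k'(\alpha)/\psi_k(\alpha)$ and $\alpha/\psi_k(\alpha)$, and let $\hat\tau$ be its estimator in (2.1). Then*

$$
\hat\tau-\tau(\lambda_k)=\lambda_k\tau'(\lambda_k)\,\sigma Z_n+o_p(\sigma).
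$$

*Suppose also that $|\lambda_k\tau'(\lambda_k)|$ is bounded away from zero. Then Theorem 2(a) holds with $(T-\alpha)/\lambda_k$ replaced by $\{T-\tau(\alpha)\}/\{\lambda_k\tau'(\lambda_k)\}$, so $\hat\tau$ is locally asymptotically minimax.*

In the setting of Result 1, the last condition holds for all three functions when $\gamma>0$ and $H$ is not concentrated at zero. Indeed, $\psi'$ and $\alpha/\psi(\alpha)$ are then positive at $\lambda_k$, and so are their derivatives.

### 4.3. Comparison with the Spiked Population model

Let $\lambda_1=1+\theta$, let all other eigenvalues equal one, and let $p/n\to\gamma$. For fixed $0<\theta<\sqrt\gamma$, inequality (A.3) with $q=1$ bounds the limit superior of the information about $\theta$ by

$$\frac1{2\theta^2}\sum_{r\ge1}r\Big(\frac{\theta^2}{\gamma}\Big)^r=\frac{\gamma}{2(\gamma-\theta^2)^2}.$$

Onatski, Moreira and Hallin (2013) showed that the log likelihood ratio process has limiting covariance $-\frac12\log(1-\theta_1\theta_2/\gamma)$. Our bound equals the mixed derivative of this covariance at $\theta_1=\theta_2=\theta$.

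## 5. Conclusions and discussion

For Gaussian data with unknown eigenvectors, the $d$-estimator of a separated distant spike of fixed rank has the smallest possible local asymptotic risk. This holds at every aspect ratio, and down to $\psi_k'(\lambda_k)=n^{-1/3+\varepsilon}$.

The results have three limitations.

- The lower bounds apply to any model containing the Gaussian one, but attainment is proved only for Gaussian data.
- The eigenvectors are unrestricted. A method that knows the form of the local correlation may do better.
- The normal limit in Theorem 3 leaves out a factor $n^\varepsilon$ above the critical window, and we do not determine the minimax constant inside that window.

## Appendix A. Proofs

The proof of Theorem 1 uses two lemmas. Put $M_j=y_jy_j^T-I_n$. For a nonempty index set $A$ of size $r$, let $\Gamma_A$ be the average of $\operatorname{tr}(M_{a_1}\cdots M_{a_r})$ over all $r!$ orderings of $A$. Thus $\Gamma_{\{k\}}=\xi$. For $j\ne k$ and $k\notin A$, put

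$$b_j=\frac{\lambda_j}{\lambda_k-\lambda_j},\qquad b_A=\prod_{j\in A}b_j,\qquad R=\frac1n\sum_{j\ne k}b_j^2=1-\delta .$$

Then $|1+b_j|\le\kappa$ and $|b_j|\le2\kappa$.

**Lemma 1.** *Let $j\ne k$, and let $A$ be a possibly empty set containing neither $j$ nor $k$. Then*

$$E\{b_j\Gamma_{A\cup\{k\}}-(1+b_j)\Gamma_{A\cup\{j\}}-\Gamma_{A\cup\{j,k\}}\mid W\}=0.$$

*Proof.* Let $Q$ be positive definite with eigenvalues $s_1,\dots,s_n$. Reweight the law of $Y$ by $\exp\{-n\operatorname{tr}(QW)/2\}$ and normalize. The vectors $y_a$ remain independent, with covariances $(I+\lambda_aQ)^{-1}$. The mean of $\Gamma_{A'}$ becomes

$$\sum_{i=1}^n\prod_{a\in A'}\phi_a(s_i),\qquad \phi_a(s)=-\frac{\lambda_as}{1+\lambda_as}.$$

Direct calculation gives $\lambda_j\phi_k-\lambda_k\phi_j=(\lambda_k-\lambda_j)\phi_j\phi_k$. Equivalently, $b_j\phi_k-(1+b_j)\phi_j-\phi_j\phi_k=0$.

So the statistic in the lemma, say $V$, has reweighted mean zero for every $Q$. The finite signed measure $E(V;\,W\in\cdot\,)$ therefore has zero Laplace transform, and hence vanishes. ∎

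**Lemma 2.** *The variables $\Gamma_A$ are orthogonal for distinct sets $A$. If $|A|=r$, then*

$$E\Gamma_A^2\le\frac{2\,n(n+2)\cdots(n+2r-2)}{(r-1)!}.$$

*Proof.* The $M_j$ are independent and centered, and $\Gamma_A$ is linear in each $M_j$ with $j\in A$. This gives orthogonality.

Give each element of $A$ a row slot and a column slot. An ordering defines a perfect matching of the $2r$ slots, by joining the column slot of each element to the row slot of the next, cyclically. We have

$$E(M_j)_{ab}(M_j)_{cd}=1_{a=c}1_{b=d}+1_{a=d}1_{b=c}.$$

Hence the expected product of two traces with matchings $\mathfrak m$ and $\mathfrak m'$ is a sum of $2^r$ terms $n^{\ell(\mathfrak m,\mathfrak n)}$. Here $\mathfrak n$ is obtained from $\mathfrak m'$ by exchanging the two slots of some elements, and $\ell$ counts the cycles in the union of two matchings.

Fix $\mathfrak m$ and sum over the second ordering. Each $\mathfrak n$ occurs at most $2r$ times. Indeed, the ordering and the exchanges are determined by $\mathfrak n$, the first element, and whether that element's slots were exchanged. By Wick's formula, the sum of $n^{\ell(\mathfrak m,\mathfrak n)}$ over all perfect matchings $\mathfrak n$ is

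$$E\|y_1\|^{2r}=n(n+2)\cdots(n+2r-2).$$

Multiplying by $2r/r!$ gives the bound. ∎

**Proof of Theorem 1.** Put $N'=N\min(R,1)$. If $N'<64$, then $N<64$ or $R<64/N$, and the theorem follows from $\mathcal I\le1=\delta+R$. So assume $N'\ge64$, and let $L=\lfloor\sqrt{N'}/4\rfloor$. Then $L\ge\max(2,\sqrt{N'}/8)$.

Independently of $Y$, draw indices $J_1,\dots,J_L\ne k$ successively without replacement, with probabilities proportional to $b_j^2$. Each index has initial probability at most $4/N'$, so the draws remove at most $1/8$ of the total weight. Let $A_r=\{J_1,\dots,J_r\}$. For $|A|=r\le L$,

$$
P(A_r=A)\le\frac{r!\,b_A^2}{(nR)^r}\prod_{i=0}^{r-1}\Big(1-\frac{4i}{N'}\Big)^{-1}\le\frac{r!\,b_A^2}{(nR)^r}\,e^{4r^2/N'}. \tag{A.1}
$$

Write $E_J$ for the average over the draws, and define

$$
U_0=\xi,\qquad U_r=E_J\frac{\Gamma_{A_r\cup\{k\}}}{b_{A_r}},\qquad V_r=E_J\frac{(1+b_{J_r})\Gamma_{A_r}}{b_{A_r}}\qquad(1\le r\le L).
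$$

These variables involve disjoint families of sets, so they are mutually orthogonal. The coefficient of $\Gamma_{A\cup\{k\}}$ in $U_r$ is $P(A_r=A)/b_A$. The coefficient of $\Gamma_A$ in $V_r$ is at most $\kappa$ times as large in absolute value.

In each squared coefficient, bound one factor $P(A_r=A)$ by (A.1), and sum the other over $A$. Lemma 2 and $\prod_{i=0}^r(1+2i/n)\le e^{2r^2/N'}$ then give

$$
EU_r^2\le2n\,\Theta_rR^{-r},\qquad EV_r^2\le2\kappa^2r\,\Theta_rR^{-r}, \tag{A.2}
$$

where $\Theta_r=e^{6r^2/N'}\le1+9r^2/N'\le2$.

Apply Lemma 1 with $A=A_{r-1}$ and $j=J_r$, divide by $b_{A_r}$, and average over the draws. This gives $E(U_{r-1}\mid W)=E(U_r+V_r\mid W)$. Consequently, for $0<q\le1$, the variable

$$
(1-q)\sum_{r=0}^{L-1}q^rU_r+q^LU_L+\sum_{r=1}^Lq^rV_r
$$

has the same conditional expectation as $\xi$. Conditional expectation is an $L^2$ contraction. With $\omega=q^2/R$, (A.2) therefore yields

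$$
\mathcal I\le(1-q)^2\sum_{r=0}^{L-1}\Theta_r\omega^r+2\omega^L+\frac1N\sum_{r=1}^Lr\,\Theta_r\omega^r. \tag{A.3}
$$

Let $s=N^{-1/3}\le1/4$. We choose $q$ in three cases, using $e^{-x}\le x^{-2}$ for $x>0$.

*Case $\delta\ge s$.* Take $q=R$, so that $\omega=R$ and $N'=NR$. Since $\sum_r r^2R^r\le2R/\delta^3$, the first term of (A.3) is at most $\delta+18/(N\delta)$. The second is at most $2Re^{-\delta(L-1)}\le512/(N\delta^2)$. The third is at most $2/(N\delta^2)$.

*Case $|\delta|<s$.* Take $q=1-2s$, so that $\omega\le1-2s$ and $N'\ge3N/4$. The three terms are at most $4s$, $2/(2sL)^2$ and $1/(2Ns^2)$. Each is $O(s)$, and $s=1/(Ns^2)$.

*Case $\delta\le-s$.* Take $q=1$, so that $\omega=1/(1+|\delta|)$ and $N'=N$. The first term vanishes. The second is at most $4/\{L(L-1)\delta^2\}$, and the third is at most $2(1+|\delta|)/(N\delta^2)$. Both are $O\{1/(N\delta_*^2)\}$.

This proves the first bound. The second follows from it when $N\ge1$, and is trivial when $N<1$. ∎

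**Proof of Theorem 2.** Projecting $T$ onto the parameter interval does not increase the loss, and it makes the truncation inactive. We use the van Trees argument (Gill and Levit, 1995). Give $O$ the Haar distribution. Independently, give $\alpha$ the density

$$w(\alpha)=\frac1{\lambda_kh}\cos^2\frac{\pi(\alpha-\lambda_k)}{2\lambda_kh}$$

on that interval. Integration by parts in $\alpha$ gives

$$E\Big[(T-\alpha)\Big\{\frac{\xi}{2\alpha}+\frac{w'(\alpha)}{w(\alpha)}\Big\}\Big]=1.$$

Given $(\alpha,Y)$, the matrix $X$ is uniform on the orbit $\{X:XX^T=nW\}$. We may therefore replace $\xi$ by $E(\xi\mid\alpha,W)$, which has mean zero given $\alpha$. Since $E(w'/w)^2=\pi^2/(\lambda_kh)^2$, the Cauchy–Schwarz inequality gives

$$
\mathcal R(h)\ge\Big\{\frac{n\sup_\alpha\mathcal I(\alpha)}{2(1-h)^2}+\frac{\pi^2}{h^2}\Big\}^{-1}. \tag{A.4}
$$

On the interval, each ratio $|\alpha-\lambda_j|/|\lambda_k-\lambda_j|$ lies in $[1-\kappa h,1+\kappa h]$. Hence

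$$\kappa(\alpha)\le2\kappa,\qquad |R(\alpha)/R-1|\le4\kappa h.$$

In (a), $\kappa h=B\{2/(N\delta)\}^{1/2}=o(\delta)$. Thus $\delta(\alpha)=(1+o(1))\delta$ uniformly, and Theorem 1 gives $\sup_\alpha\mathcal I(\alpha)\le(1+o(1))\delta$. Substitution in (A.4) proves (a).

In (b), we claim that $\sup_\alpha\mathcal I(\alpha)\le C/(N\delta_*^2)$. This is trivial if $N\le1$. Otherwise, if $|\delta|\le N^{-1/3}$, then $\delta(\alpha)\le2N^{-1/3}$. If $\delta<-N^{-1/3}$, then

$$R(\alpha)\ge(1+\delta_*)(1-\delta_*/4)\ge1+\delta_*/2.$$

In both cases Theorem 1 proves the claim. It follows that $n\sup_\alpha\mathcal I(\alpha)\le C/h^2$, and (A.4) proves (b). ∎

For Theorems 3 and 4 we need estimates that do not depend on the dimension. For arbitrary $t_1,\dots,t_q>0$, put

$$
W_0=\frac1n\sum_jt_jy_jy_j^T,\qquad \psi_0(u)=u+\frac un\sum_j\frac{t_j}{u-t_j},\qquad s(z)=\frac1n\operatorname{tr}(z-W_0)^{-1}.
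$$

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $W_0$.

The next lemma is an averaged local law; compare Knowles and Yin (2017). Its proof adds one term at a time, as in Marchenko and Pastur (1967), and follows a characteristic, as Huang and Landon (2019) do for Dyson Brownian motion.

**Lemma 3.** *Fix $\varepsilon,K>0$. Suppose that $\operatorname{Im}u>0$, $z=\psi_0(u)$ and $n\operatorname{Im}z\operatorname{Im}u\ge n^\varepsilon|u|^2$. Then*

$$P\Big(|s(z)-1/u|>\frac{n^\varepsilon}{n\operatorname{Im}z}\Big)\le C_{\varepsilon,K}\,n^{-K}.$$

*Proof.* We may take $n$ large. Put

$$\beta=\frac{\operatorname{Im}u}{|u|^2},\qquad v_j=\frac{t_ju}{u-t_j},\qquad z_0=u,\qquad z_j=z_{j-1}+\frac{v_j}n,\qquad\eta_j=\operatorname{Im}z_j.$$

Then $z_q=z$. Since $\operatorname{Im}(1/v_j)=\beta$, we have $|v_j|\le1/\beta$ and $\eta_{j-1}=(1+\theta_j)\eta_j$, where $\theta_j=|v_j|^2\beta/(n\eta_j)$. From $n\eta_j\beta\ge n^\varepsilon$ and $\eta_0\le1/\beta$ we obtain

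$$\theta_j\le n^{-\varepsilon},\qquad\sum_j\theta_j\le2\log(\eta_0/\eta_q)\le2\log n.$$

Let $s_j$ be the function $s$ formed from the first $j$ terms of $W_0$. Put $D_j=n\eta_j\{s_j(z_j)-1/u\}$, so that $D_0=0$. Stop at the first $j$ with $|D_j|>n^{\varepsilon/3}$.

Consider a step $j$ up to and including this stopping time, and drop the subscript from $v_j,\eta_j,\theta_j$. Let $G$ be the resolvent of the first $j-1$ terms at $z_j$. For $l=1,2$, put

$$g_l=n^{-1}\operatorname{tr}G^l,\qquad \xi_l=n^{-1}y_j^TG^ly_j-g_l.$$

The segment $[z_{j-1},z_j]$ has length at most $\eta n^{-\varepsilon}$. On it,

$$|s_{j-1}'|\le|\operatorname{Im}s_{j-1}|/\eta,\qquad |s_{j-1}''|\le2|\operatorname{Im}s_{j-1}|/\eta^2.$$

The first inequality and the bound on $D_{j-1}$ show that $|\operatorname{Im}s_{j-1}|\le(1+\epsilon_n)\beta$ on the segment, where $\epsilon_n=Cn^{-2\varepsilon/3}$. Hence

$$|\eta vg_2|\le2,\qquad|v^2g_2/n|\le(1+\epsilon_n)\theta,$$

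and Taylor's formula gives

$$
n\eta(g_1-1/u)=\frac{D_{j-1}}{1+\theta}-\eta vg_2+O(\theta). \tag{A.5}
$$

Since $|v|^2/(n\eta)^2\le\theta n^{-\varepsilon}$, it follows that $|v(g_1-1/u)|^2\le C\theta$.

Given the past, $v\xi_1$ and $\eta v\xi_2$ are centered Gaussian quadratic forms of variance $O(\theta)$. Their $2l$th absolute moments are therefore at most $C_l\theta^l$ for every $l$. By a union bound, $|v\xi_1|\le1/4$ at all steps considered, except with probability $C_ln^{-(l-1)\varepsilon}\log n$.

The Sherman–Morrison formula gives

$$s_j(z_j)=g_1+\frac vn\,\frac{g_2+\xi_2}{1-v(g_1-1/u+\xi_1)}.$$

Off the exceptional event, expand the denominator and use (A.5). The terms $\pm\eta vg_2$ cancel, leaving

$$
D_j=c_jD_{j-1}+\Delta_j+O\big(\theta+|v\xi_1|^2+|\eta v\xi_2|^2\big),
$$

where

$$c_j=\frac{1+v^2g_2/n}{1+\theta},\qquad\Delta_j=\eta v\xi_2+\eta v^2g_2\xi_1.$$

The coefficient $c_j$ is predictable, with $0<|c_j|\le1+\epsilon_n\theta_j$, and $\Delta_j$ is a martingale difference. Write $c_j=c_j'\min(1,|c_j|)$. The partial products of the $c_j'$ have modulus in $[1,2]$.

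Solve the recursion, and remove the monotone products of the factors $\min(1,|c_j|)$ by summation by parts. Up to the stopping time, this bounds $\max_j|D_j|$ by a constant times

$$\max_j\Big|\sum_{i\le j}\frac{\Delta_i}{c_1'\cdots c_i'}\Big|+\sum_j\big(\theta_j+|v_j\xi_{1,j}|^2+|\eta_jv_j\xi_{2,j}|^2\big).$$

By the Burkholder and Minkowski inequalities, this stopped expression has $L^{2l}$ norm at most $C_l\log n$. Markov's inequality with $l$ large shows that stopping occurs with probability $O(n^{-K})$. ∎

**Lemma 4.** *For real $u>\max_jt_j$,*

$$E\mu_1\le\psi_0(u),\qquad E\{\mu_1-\psi_0(u)\}_+^2\le2u^2\{2-\psi_0'(u)\}/n.$$

*Proof.* We use Gordon's (1985) comparison. Let $a\in\mathbb R^n$ and $e\in\mathbb R^q$ be unit vectors, and put $x=(t_j^{1/2}e_j)_j$. Let $g_0,g,g'$ be independent standard Gaussians of dimensions $1,n,q$. Consider the processes

$$a^T(y_1,\dots,y_q)x+\|x\|g_0\qquad\text{and}\qquad\|x\|a^Tg+x^Tg'.$$

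Their variances agree. The covariance of the first exceeds that of the second by $(1-a^T\tilde a)(\|x\|\|\tilde x\|-x^T\tilde x)\ge0$. By Slepian's inequality, the first maximum is stochastically smaller than the second.

Since $\|x\|^2/u+\sum_j(1-t_j/u)e_j^2=1$, the Cauchy–Schwarz inequality bounds the second maximum by $(n\Psi)^{1/2}$, where

$$\Psi=\frac1n\Big(u\|g\|^2+\sum_j\frac{ut_j}{u-t_j}g_j'^2\Big).$$

Removing $g_0$ by Jensen's inequality gives $E\varphi(\mu_1)\le E\varphi(\Psi)$ for increasing convex $\varphi$. Finally, $\Psi$ has mean $\psi_0(u)$ and variance $2u^2\{2-\psi_0'(u)\}/n$. ∎

**Proof of Theorems 3 and 4.** By scale equivariance, take $\lambda_k=1$. Until Step 5, assume $\delta\ge n^{-1/3+\varepsilon}$. Put $\Omega=n\delta^3\ge n^{3\varepsilon}$, so that $\sigma=\sqrt2\,\delta\,\Omega^{-1/2}$. Constants may depend on $m$, $\varepsilon$ and the bound on $\kappa$.

Form $W_0$, $\psi_0$ and $s$ from the terms with $j>k$. On the disc $|u-1|\le1/(2\kappa)$, both $\psi_0-\psi_k$ and its derivative are $O(1/n)$. Since $R\le1$, the second and third derivatives of $\psi_0$ and $\psi_k$ are bounded there. For a small constant $c>0$ and large $n$, it follows that

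$$
|\psi_0'(u)-\delta|\le\delta/10\qquad\text{for }|u-1|\le8c\delta. \tag{A.6}
$$

Put $x=\psi_0(1)$ and $u_1=1-8c\delta$. Then $\psi_0(u_1)\le x-7c\delta^2$.

*Step 1: separation.* We show that, with probability tending to one,

$$\mu_1\le x-4c\delta^2. \tag{A.7}$$

If $\delta\ge n^{-1/5}$, this follows from the second bound of Lemma 4 at $u_1$.

Suppose that $\delta<n^{-1/5}$. For real $u\in[1-1/(2\kappa),1]$ we have $\psi_0''(u)\ge2\{1-\psi_0'(1)\}\ge1$. Thus $\psi_0'$ has a zero $S\in[1-2\delta,u_1]$, and $x_0=\psi_0(S)\le\psi_0(u_1)$. For small $\eta>0$, the equation $\psi_0(u)=x_0+i\eta$ has a solution

$$u=S+\{2i\eta/\psi_0''(S)\}^{1/2}+O(\eta),\qquad \operatorname{Im}u\asymp\eta^{1/2}.$$

Apply Lemma 3, with exponent $\varepsilon/2$, at $\eta_1=n^{-2/3+\varepsilon/2}$ and $\eta_2=n^{-2/3+\varepsilon}$. Except with probability $O(n^{-2})$, it gives $|\operatorname{Im}s(x_0+i\eta_l)|\asymp\eta_l^{1/2}$ for $l=1,2$. On this event $\mu_1\ge x_0-\eta_2$. Otherwise, a termwise comparison would give

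$$\frac{|\operatorname{Im}s(x_0+i\eta_1)|}{\eta_1}\le\frac{2|\operatorname{Im}s(x_0+i\eta_2)|}{\eta_2},$$

which is impossible because $\eta_2/\eta_1\to\infty$.

On the exceptional event, use $x_0-\mu_1\le x_0-n^{-1}\operatorname{tr}W_0$. The right side has mean $S+n^{-1}\sum_{j>k}\lambda_j^2/(S-\lambda_j)\in[0,2]$ and bounded variance. Therefore $E(x_0-\mu_1)_+\le\eta_2+O(1/n)$. Lemma 4 gives $E\mu_1\le x_0$, so

$$E(\mu_1-x_0)_+\le E(x_0-\mu_1)_+=o(\delta^2).$$

Markov's inequality now proves (A.7).

*Step 2: the resolvent near $x$.* On the event (A.7), the function

$$a(w)=\delta^{-1}\Big\{s\big(\psi_0(1+\delta w)\big)-\frac1{1+\delta w}\Big\}$$

is analytic on $|w|\le2c$. By (A.6), the corresponding points $z=\psi_0(1+\delta w)$ lie within $2.2c\delta^2$ of $x$. For each $i$, the distances $|z-\mu_i|$ are therefore comparable over this disc.

Choose a constant $c_1>0$ so small that the arcs $\{|w|=2c,\ |\operatorname{Im}w|\ge c_1\}$ have harmonic measure at least $9/10$ from every point of $|w|\le c$. On these arcs $|\operatorname{Im}z|\asymp\delta^2$. Apply Lemma 3 with exponent $\varepsilon/4$, using conjugation on the lower arc. With probability tending to one, $|a|\le C\Omega^{-11/12}$ on a $1/n$-net of the arcs.

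At any one net point,

$$\frac1n\sum_i|z-\mu_i|^{-2}=\Big|\frac{\operatorname{Im}s(z)}{\operatorname{Im}z}\Big|\le \frac C\delta.$$

By comparability, $|s'|\le C/\delta$ throughout, so $a'$ and $a$ are bounded on the disc. The bound on the net thus extends to the whole arcs. Since $\log|a|$ is subharmonic, with probability tending to one

$$
\sup_{|w|\le c}|a(w)|\le C\Omega^{-(11/12)(9/10)}\le C\Omega^{-2/3}. \tag{A.8}
$$

By Cauchy's estimate, $a'=O(\Omega^{-2/3})$ on $|w|\le c/2$.

*Step 3: the sample spike.* For fixed real $t$, put $z_t=\psi_0(1+\sigma t)$ and $G_t=(z_t-W_0)^{-1}$. Steps 1 and 2 give

$$
\frac{\operatorname{tr}G_t}n=1-\sigma t+o_p(\sigma),\qquad \frac{\operatorname{tr}G_t^2}n=\frac{1+o_p(1)}\delta,\qquad\|G_t\|=O_p(\delta^{-2}).
$$

Since $z_t-z_0=o(\delta^2)$, corresponding eigenvalues of $G_t$ and $G_0$ have ratios tending uniformly to one. Define

$$\tilde Z_n=\frac{y_k^TG_0y_k-\operatorname{tr}G_0}{n\sigma}.$$

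Given $W_0$, this is a weighted sum of independent centered $\chi_1^2$ variables. Its conditional variance tends to one, and its largest weight is $O_p(\Omega^{-1/2})$. Hence $\tilde Z_n\xrightarrow{d}N(0,1)$.

Let $Y_k=(y_1,\dots,y_k)$. When $z_t>\mu_1$, the number of eigenvalues of $W$ above $z_t$ equals the number of positive eigenvalues of

$$n^{-1}Y_k^TG_tY_k-\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_k^{-1}).$$

The first matrix is $I_k+O_p(\sigma)$. If $k>1$, then $\lambda_{k-1}\ge1+1/\kappa$. So the leading block of order $k-1$ is bounded below by a positive constant, with probability tending to one. Its Schur complement, or the single entry when $k=1$, equals $\sigma(\tilde Z_n-t)+o_p(\sigma)$.

For every fixed $t$, the events $\{d_k>z_t\}$ and $\{\tilde Z_n>t\}$ therefore differ with vanishing probability. Using the local inverse of $\psi_0$, we conclude that

$$
\tilde\lambda:=\psi_0^{-1}(d_k)=1+\sigma\tilde Z_n+o_p(\sigma). \tag{A.9}
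$$

*Step 4: the estimators.* Let $z=\psi_0(1+\delta w)$ with $|w|\le c$. The matrix $W-W_0$ is positive semidefinite of rank at most $k$. Hence $d_i\le\mu_1$ for $i>m$, and $|d_i/\{z(z-d_i)\}|\le C/\delta^2$ on (A.7). Replacing $p/(p-m)$ by one in $1/\hat f$ thus costs $O\{1/(n\delta^2)\}$, and

$$\frac1{\hat f(z)}=\frac1n\sum_{i=m+1}^n\frac1{z-d_i}+O\Big(\frac1{n\delta^2}\Big)=s(z)+O\Big(\frac{\delta}{\Omega}\Big).$$

For the last equality, interlacing shows that the counting functions of $(d_i)_{m<i\le n}$ and $(\mu_i)_{i\le n}$ differ by at most $m$. Also, $\mu\mapsto1/(z-\mu)$ has total variation $O(\delta^{-2})$ on $(-\infty,\mu_1]$.

Combining this with (A.8) and Cauchy's estimate gives, uniformly for $|u-1|\le c\delta/2$,

$$\hat f(\psi_0(u))=u+O_p(\delta\Omega^{-2/3}),\qquad \hat f'(\psi_0(u))\,\psi_0'(u)=1+O_p(\Omega^{-2/3}).$$

Take $u=\tilde\lambda$. Since $\delta\Omega^{-2/3}$ and $1/n$ are both $o(\sigma)$,

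$$\hat\lambda_k=\tilde\lambda+o_p(\sigma),\qquad \frac1{\hat f'(d_k)}=\psi_k'(\tilde\lambda)+o_p(\sigma),\qquad d_k=\psi_k(\tilde\lambda)+o_p(\sigma).$$

By (A.9), $Z_n=\tilde Z_n+o_p(1)$. This proves the normal limit in Theorem 3.

Near $1$ we have $\psi_k\ge1/2$. Thus $\hat\tau=\tau(\tilde\lambda)+o_p(\sigma)$, and $\tau'$ and $\tau''$ are bounded. Taylor's formula gives the expansion in Theorem 4.

If $|\tau'(1)|$ is bounded below, then $\tau'(\alpha)/\tau'(1)\to1$ uniformly for $|\alpha-1|\le B\sigma$. Given an estimator of $\tau(\alpha)$, project it onto the image of this interval and apply $\tau^{-1}$. The result estimates $\alpha$ with at most $1+o(1)$ times the normalized truncated loss. Theorem 2(a) then gives the lower bound in Theorem 4. The expansion holds along every sequence in the interval, so $\hat\tau$ attains this bound as $B\to\infty$.

*Step 5: the limit of the information.* Theorem 1 gives $\limsup\{\mathcal I-\max(\delta,0)\}\le0$. For the reverse inequality, it suffices to consider subsequences along which $\delta\to\delta_\infty>0$.

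The conditional central limit argument of Step 3 applies jointly to $\xi/\sqrt{2n}$ and $\tilde Z_n$. Their conditional covariance is

$$\frac{2\operatorname{tr}G_0}{n\sigma\sqrt{2n}}\xrightarrow{p}\delta_\infty^{1/2}.$$

Let $\varphi$ truncate its argument to $[-B,B]$, and let $Z\sim N(0,1)$. Since $Z_n$ is a function of $W$, the Cauchy–Schwarz inequality gives

$$
\mathcal I\ge\frac{\{E\xi\varphi(Z_n)\}^2}{2n\,E\varphi(Z_n)^2}\longrightarrow\delta_\infty\frac{\{EZ\varphi(Z)\}^2}{E\varphi(Z)^2}.
$$

Letting $B\to\infty$ completes the proof. ∎
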